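# A Direct Proof of the Augmented-Automaton Test for CA-Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recent paper, Zheng, Shu and Lin show that a specification language $K$ is CA-observable if and only if a certain augmented automaton generates $K$. The plant is a finite deterministic automaton, $K$ is generated by its restriction to a set of safe states, and the attack languages are nonempty and regular. Their proof identifies the language of the augmented automaton with the large language of a supervised system and then invokes a supervisor existence theorem. We give a shorter, self-contained proof in the same setting that uses no supervisor. We show that the augmented automaton generates $K-V\Sigma^*$, where $V\subseteq K$ is the set of strings at which the definition of CA-observability fails. Since CA-observability means $V=\emptyset$, the test follows. The other results of that paper also follow in a few lines each.

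**Index Terms.** Discrete event systems, supervisory control, cyber attacks, CA-observability.

## I. Introduction

Supervisory control theory asks when a discrete event system can be restricted to a prescribed language $K$. Without attacks, the answer is given by controllability [3] and observability [4]. If sensor readings can be lost or falsified, one string of the plant may have many observations, and observability has to be reformulated.

Several reformulations are available. In [5], Ushio and Takai consider Mealy automata with nondeterministic outputs and introduce two kinds of supervisors for them. In [6], Lin treats communication delays and losses.

For cyber attacks, Zheng, Shu and Lin [2] let an attacker replace the observation of a transition by any string of a given attack language. They define the large language, an upper bound on the closed-loop behavior. They prove that it can be made equal to $K$ exactly when $K$ is CA-controllable and CA-observable.

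In [1], the same authors construct an augmented automaton $H_{aug}$. Their main theorem [1, Theorem 3] states that $K$ is CA-observable if and only if $L(H_{aug})=K$, and gives an equivalent test on the states of $H_{aug}$. The proof, which is the only one we know of, has three parts. State estimates are computed by a result quoted from [2]. Two inductions and several chains of equivalences then show that $H_{aug}$ generates the large language of a particular supervisor. Finally, the existence theorem of [2] relates this large language to CA-observability.

In this paper, we compare $H_{aug}$ directly with the definition of CA-observability. Let $\Phi(s)$ be the set of observations of $s$, and let $E_\sigma$ be the set of strings of $K$ after which the event $\sigma$ leaves $K$. Everything depends on the inclusion
$$\Phi(s)\subseteq\Phi(E_\sigma).$$
It holds trivially if $\sigma$ leaves $K$ after $s$. CA-observability says that it never holds when $s\sigma\in K$. The augmented automaton blocks a feasible event $\sigma$ after $s$ exactly when it holds.

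Some ingredients are taken from earlier work. The observer and Proposition 1 are due to [2]; we include a proof. The augmented automaton and the description of its states used in Theorem 1 are due to [1]. In [7], the stronger property of CA-D-observability is defined by disjointness of observation sets, which in our notation reads $\Phi(s)\cap\Phi(E_\sigma)=\emptyset$ for $s\sigma\in K$. In [8], inclusions of observation sets define opacity under sensor attacks. Formulas of the shape $K-V\Sigma^*$ are familiar from supremal sublanguages [9].

Compared with [1], the proof is simpler in three respects. (1) It does not use supervisors, actuator attacks, the large language, CA-controllability, or the existence theorem of [2]. (2) It consists of one path decomposition and one computation of a transition of $H_{aug}$, and it quotes no result of [1] or [2]. (3) The same computation gives both forms of the test, whereas [1] leaves their equivalence to the reader. The test itself and its complexity are unchanged.

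Section II recalls the model, and Section III presents the main theorem. Sections IV and V recover the remaining results of [1], and Section VI concludes. The complete proof of the main theorem is in Appendices A–C.

## II. Discrete Event Systems under Cyber Attacks

### A. Plant and Specification

The plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function. Its generated language is $L(G)$, and we write $q_s=\delta(q_0,s)$ for $s\in L(G)$. A language is *closed* if it contains all prefixes of its strings.

Fix a set $Q_H\subseteq Q$ of safe states with $q_0\in Q_H$. The sub-automaton $H=(Q_H,\Sigma,\delta_H,q_0)$ keeps the transitions of $G$ that have both ends in $Q_H$. The specification is the closed language $K=L(H)$. Thus, for $s\in K$ and $s\sigma\in L(G)$,
$$s\sigma\in K\iff \delta(q_s,\sigma)\in Q_H. \tag{1}$$

### B. ALTER Model

Let $\Sigma_o\subseteq\Sigma$ be the observable events and $\Sigma_o^a\subseteq\Sigma_o$ the attackable ones. In the ALTER model [1], [2], each transition $tr=(q,\sigma,q')$ with $\sigma\in\Sigma_o^a$ has a nonempty attack language $A_{tr}\subseteq\Sigma_o^*$, marked by a trim finite automaton $F_{tr}$. The possible observations of a transition $tr=(q,\sigma,q')$ of $G$ are
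$$\Phi(q,\sigma)=\begin{cases}A_{tr}&\text{if }\sigma\in\Sigma_o^a,\\ \{\sigma\}&\text{if }\sigma\in\Sigma_o-\Sigma_o^a,\\ \{\varepsilon\}&\text{if }\sigma\notin\Sigma_o.\end{cases}$$
The observations of a string of $L(G)$ are obtained by concatenation:
$$\Phi(\varepsilon)=\{\varepsilon\},\qquad \Phi(s\sigma)=\Phi(s)\,\Phi(q_s,\sigma). \tag{2}$$
This is the map $\Phi^\pi$ of [1]. Each $\Phi(s)$ is nonempty. For $L\subseteq L(G)$, put $\Phi(L)=\bigcup_{s\in L}\Phi(s)$.

**Definition 1** ([2]). A closed language $M\subseteq L(G)$ is *CA-observable* if, for every $s\sigma\in M$ with $\sigma\in\Sigma$, there is $w\in\Phi(s)$ such that
$$(\forall t\in M)\quad w\in\Phi(t)\ \wedge\ t\sigma\in L(G)\ \Rightarrow\ t\sigma\in M .$$

The nondeterministic automaton $H^\diamond_\varepsilon$ is built from $H$ as follows. Each unobservable transition is relabeled by $\varepsilon$. Each attackable transition $tr=(q,\sigma,q')$ is replaced by its own copy of $F_{tr}$, with $\varepsilon$-transitions from $q$ to the initial state of the copy and from its marked states to $q'$.

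The *CA-observer* is the subset automaton of $H^\diamond_\varepsilon$. Its initial state $x_0$ is the set of states reached from $q_0$ by paths labeled $\varepsilon$. For $v\in\Sigma_o^*$, $\xi(x,v)$ is the set of states reached from $x$ by paths labeled $v$. Hence $\xi(\xi(x,w),v)=\xi(x,wv)$. We allow the empty set as a state, so $\xi$ is total.

The *state estimate* after $w\in\Sigma_o^*$ is
$$SE(w)=\{q_t: t\in K,\ w\in\Phi(t)\}.$$

**Proposition 1** ([2]). For every $w\in\Sigma_o^*$,
$$\xi(x_0,w)\cap Q_H=SE(w). \tag{3}$$

*Remark.* An optional shortcut in [1] merges the initial state and the unique marked state of $F_{tr}$ with $q$ and $q'$. Our proofs also cover this variant when these two states of $F_{tr}$ are distinct, no transition enters the first, and none leaves the second. Otherwise, merging can create paths that correspond to no attack, and the $\varepsilon$-transitions should be kept.

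### C. Supervisory Control

This subsection is not needed for the main theorem. Let $\Sigma_{uc}$ be the uncontrollable events. Let $\Sigma_c^a\subseteq\Sigma-\Sigma_{uc}$ be the events that an attacker can add to or remove from a control command. A closed language $M\subseteq L(G)$ is *CA-controllable* if
$$M(\Sigma_{uc}\cup\Sigma_c^a)\cap L(G)\subseteq M.$$

A supervisor is a map $\mathcal S:\Phi(L(G))\to2^\Sigma$ with $\Sigma_{uc}\subseteq\mathcal S(w)$ for all $w$. An event belongs to some attacked version of $\mathcal S(w)$ exactly when it lies in $\mathcal S(w)\cup\Sigma_c^a$. The *large language* $L_a(\mathcal S^a/G)$ of [2] is therefore the closed language that contains $\varepsilon$ and in which a string $s$ extends to $s\sigma$ if and only if
$$s\sigma\in L(G)\ \wedge\ (\exists w\in\Phi(s))\ \sigma\in\mathcal S(w)\cup\Sigma_c^a. \tag{4}$$

## III. Checking CA-Observability

We first recall the augmented automaton of [1]. For $y\subseteq Q_H$, let
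$$\mu(y)=\{\sigma\in\Sigma:\text{ no }q\in y\text{ has }\delta(q,\sigma)\in Q-Q_H\}.$$
The states of $H_{aug}=(Z,\Sigma,\rho,z_0)$ are pairs $(q,\mathcal X)$, where $q\in Q$ and $\mathcal X$ is a set of observer states. The transition $\rho((q,\mathcal X),\sigma)$ is defined if and only if
$$\delta(q,\sigma)\text{ is defined}\ \wedge\ (\exists x\in\mathcal X)\ \sigma\in\mu(x\cap Q_H), \tag{5}$$
and its value is then
$$\big(\delta(q,\sigma),\ \{\xi(x,v):x\in\mathcal X,\ v\in\Phi(q,\sigma)\}\big). \tag{6}$$
The initial state is $z_0=(q_0,\{x_0\})$, and $Z$ consists of the pairs accessible from $z_0$.

Next, define the *exit strings* of an event $\sigma$ and the *violations* of $K$ by
$$E_\sigma=\{t\in K:t\sigma\in L(G)-K\},$$
$$V=\{s\sigma\in K:\sigma\in\Sigma,\ \Phi(s)\subseteq\Phi(E_\sigma)\}.$$
For $M=K$, the displayed condition in Definition 1 says precisely that $w\notin\Phi(E_\sigma)$. Hence
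$$K\text{ is CA-observable}\iff V=\emptyset. \tag{7}$$

To each $s\in K$, associate the pair
$$z(s)=\big(q_s,\ \{\xi(x_0,w):w\in\Phi(s)\}\big).$$
The following theorem shows that $H_{aug}$ follows $K$ and stops just before the first violation.

**Theorem 1.** Let $s\in K$ and $\sigma\in\Sigma$. Then $\rho(z(s),\sigma)$ is defined if and only if $s\sigma\in K-V$, and in that case it equals $z(s\sigma)$. Consequently,
$$L(H_{aug})=K-V\Sigma^*,$$
and $\rho(z_0,s)=z(s)$ for every $s\in L(H_{aug})$.

By (3), every observer state occurring in $z(s)$ contains $q_s$. Allowing the empty set as an observer state therefore does not change $H_{aug}$.

Let $\Gamma_{H_{aug}}(z)$ and $\Gamma_H(q)$ be the sets of events defined at $z$ in $H_{aug}$ and at $q$ in $H$. Combining Theorem 1 with (7) gives the main theorem of [1].

**Theorem 2** ([1, Theorem 3]). For $G$, $K=L(H)$ and attack languages as in Section II, the following statements are equivalent.

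1. $K$ is CA-observable.
2. $L(H_{aug})=K$.
3. $\Gamma_{H_{aug}}(z)=\Gamma_H(q)$ for every $z=(q,\mathcal X)\in Z$.

The intermediate result on which the proof in [1] rests is now a by-product.

**Theorem 3** ([1, Theorem 2]). If $K$ is CA-controllable, then $\mathcal S_{CA}(w)=\mu(SE(w))$ defines a supervisor, and $L(H_{aug})=L_a(\mathcal S^a_{CA}/G)$.

Algorithm 1 of [1] constructs $H_{aug}$ and checks statement 3. If $H^\diamond_\varepsilon$ has $n$ states, then $|Z|\le|Q_H|\cdot2^{2^n}$. By Theorem 1, an event $\sigma$ of $\Gamma_H(q_s)$ is missing at $z(s)$ exactly when $s\sigma\in V$. A breadth-first search of $H_{aug}$ therefore also finds a shortest violation, if there is one.

**Example 1.** Let $\Sigma=\Sigma_o=\{\alpha,\beta,\gamma,\lambda\}$. Let $G$ be the tree automaton that generates the prefixes of $\alpha\lambda$, $\beta\lambda$ and $\gamma\lambda$. Only $\alpha$ is attackable, with attack language $\{\beta,\gamma\}$. Take
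$$K=\{\varepsilon,\alpha,\beta,\gamma,\alpha\lambda\}.$$
Then $E_\lambda=\{\beta,\gamma\}$, and the other exit sets are empty. Since $\Phi(\alpha)=\{\beta,\gamma\}=\Phi(E_\lambda)$, we have $V=\{\alpha\lambda\}$. Thus $L(H_{aug})=\{\varepsilon,\alpha,\beta,\gamma\}$, and $K$ is not CA-observable.

This can also be seen from (5). After $\alpha$, the two possible estimates are $\{q_\alpha,q_\beta\}$ and $\{q_\alpha,q_\gamma\}$, and each contains a state from which $\lambda$ leaves $Q_H$.

## IV. Closure Properties of CA-Observability

Theorems 4 and 5 of [1] use two different plants. With (7), the plant of Example 1 serves for both. The use of two symmetric branches follows the first counterexample of [1].

**Theorem 4** ([1, Theorems 4 and 5]). CA-observability is preserved neither by intersection nor by union.

## V. A CA-Controllable and CA-Observable Sublanguage

Let $Q_H^\uparrow$ be the set of states of $Q_H$ from which no string over $\Sigma_{uc}\cup\Sigma_c^a$ leads $G$ into $Q-Q_H$. When $q_0\in Q_H^\uparrow$, let $H^\uparrow$ be the sub-automaton on $Q_H^\uparrow$, and let $H^\uparrow_{aug}$ be its augmented automaton. The last assertion below is [1, Theorem 6].

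**Theorem 5.** The language $L(H_{aug})$ is always CA-observable, and it is CA-controllable whenever $K$ is. In particular, if $q_0\in Q_H^\uparrow$, then $L(H^\uparrow_{aug})$ is a CA-controllable and CA-observable sublanguage of $K$.

## VI. Conclusion

We have given a direct proof of the test for CA-observability in [1], under the assumptions of that paper. The contributions are as follows. (1) The language of the augmented automaton is expressed as $K-V\Sigma^*$. (2) Both forms of the test are deduced from this description, without any result on supervisors. (3) The remaining theorems of [1] are recovered from the inclusion $\Phi(s)\subseteq\Phi(E_\sigma)$. We have not addressed whether the doubly exponential cost of the test can be reduced.

## Appendix A. Proof of Proposition 1

Call a nonempty path of $H^\diamond_\varepsilon$ a *segment* if both its ends lie in $Q_H$ and none of its interior states does. The copies of the automata $F_{tr}$ are disjoint, and each is entered and left only by its own $\varepsilon$-transitions. So a segment is either one non-attackable transition of $H$, possibly relabeled, or one passage through a copy of some $F_{tr}$ from its initial state to a marked state. In both cases, it belongs to a single transition $(p,\sigma,p')$ of $H$ and runs from $p$ to $p'$. The labels of the segments belonging to this transition are exactly the strings of $\Phi(p,\sigma)$.

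The paths from $q_0$ to a state $q\in Q_H$ are the concatenations of zero or more consecutive segments. Hence such a path with label $w$ exists if and only if some string $t$ leads from $q_0$ to $q$ in $H$ and $w$ lies in the product of the sets $\Phi(p,\sigma)$ along $t$. By (2), this product is $\Phi(t)$. ∎

## Appendix B. Proof of Theorem 1

By (1), a string $t\in K$ lies in $E_\sigma$ exactly when $\delta(q_t,\sigma)\in Q-Q_H$. The definitions of $\mu$ and $SE$ therefore give
$$\sigma\in\mu(SE(w))\iff w\notin\Phi(E_\sigma). \tag{8}$$
By (3) and (8), condition (5) at $z(s)$ reads
$$s\sigma\in L(G)\ \wedge\ \Phi(s)\not\subseteq\Phi(E_\sigma). \tag{9}$$
If $s\sigma\in L(G)-K$, then $s\in E_\sigma$, so $\Phi(s)\subseteq\Phi(E_\sigma)$ and (9) fails. Hence (9) holds if and only if $s\sigma\in K-V$.

In that case, the second component of (6) consists of the sets $\xi(x_0,wv)$ with $w\in\Phi(s)$ and $v\in\Phi(q_s,\sigma)$. By (2), $wv$ ranges over $\Phi(s\sigma)$, so $\rho(z(s),\sigma)=z(s\sigma)$.

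Since $z_0=z(\varepsilon)$, induction on length shows that $H_{aug}$ generates a string $s$ if and only if all nonempty prefixes of $s$ lie in $K-V$, and that it then reaches $z(s)$. As $K$ is closed, these strings form $K-V\Sigma^*$. ∎

## Appendix C. Proof of Theorem 2

We show that each statement is equivalent to $V=\emptyset$. For statement 1, this is (7). For statement 2, it follows from $L(H_{aug})=K-V\Sigma^*$ and $V\subseteq K$.

For statement 3, Theorem 1 shows that the states of $Z$ are the pairs $z(s)$ with $s\in K-V\Sigma^*$, and that
$$\Gamma_{H_{aug}}(z(s))=\Gamma_H(q_s)-\{\sigma:s\sigma\in V\}.$$
If $V=\emptyset$, statement 3 follows. Otherwise, take a shortest string $s\sigma\in V$. No prefix of $s$ lies in $V$, so $z(s)\in Z$. The event $\sigma$ belongs to $\Gamma_H(q_s)$ but not to $\Gamma_{H_{aug}}(z(s))$, so statement 3 fails. ∎

## Appendix D. Proof of Theorem 3

CA-controllability of $K$ means that $E_\sigma=\emptyset$ for all $\sigma\in\Sigma_{uc}\cup\Sigma_c^a$. By (8), these events belong to every $\mathcal S_{CA}(w)$. So $\mathcal S_{CA}$ is a supervisor, and by (8) again, condition (4) for $\mathcal S_{CA}$ is (9). The two closed languages thus contain $\varepsilon$ and extend their strings by the same rule, so they are equal. ∎

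## Appendix E. Proof of Theorem 4

Take $G$ and $K$ from Example 1. Since $G$ is a tree, every nonempty closed sublanguage of $L(G)$ is generated by a sub-automaton, and (7) applies to it. Only events with a nonempty exit set can give a violation.

For $K_1=K\cup\{\beta\lambda\}$, the only nonempty exit set is $E_\lambda=\{\gamma\}$. Both $\Phi(\alpha)$ and $\Phi(\beta)$ contain $\beta\notin\Phi(E_\lambda)$, so $K_1$ is CA-observable. By symmetry, so is $K_2=K\cup\{\gamma\lambda\}$.

In $K_3=\{\varepsilon,\alpha,\alpha\lambda\}$ and in $K_4=\{\varepsilon,\beta,\gamma\}$, every event that occurs has an empty exit set. Both languages are therefore CA-observable.

However, $K_1\cap K_2=K_3\cup K_4=K$ is not CA-observable, by Example 1. ∎

## Appendix F. Proof of Theorem 5

Let $M=L(H_{aug})$. By Appendix B, a string $s\in M$ extends to $s\sigma\in M$ if and only if (9) holds.

Given $s\sigma\in M$, choose $w\in\Phi(s)-\Phi(E_\sigma)$. If $t\in M$, $w\in\Phi(t)$ and $t\sigma\in L(G)$, then (9) holds for $t$, so $t\sigma\in M$. Hence $M$ is CA-observable.

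If $K$ is CA-controllable and $\sigma\in\Sigma_{uc}\cup\Sigma_c^a$, then $E_\sigma=\emptyset$. Since $\Phi(s)\ne\emptyset$, condition (9) reduces to $s\sigma\in L(G)$. Hence $M$ is CA-controllable.

Finally, no event of $\Sigma_{uc}\cup\Sigma_c^a$ leads out of $Q_H^\uparrow$, so $L(H^\uparrow)$ is CA-controllable. Apply the above to $H^\uparrow$, and note that $L(H^\uparrow_{aug})\subseteq L(H^\uparrow)\subseteq K$ by Theorem 1. ∎
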